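# A Short Proof of the Stability Testers for Bounded-Degree FEN-Hedonic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hedonic game, players are partitioned into coalitions, and each player cares only about their own coalition. Fichtenberger and Rey considered symmetric games given by a graph of friends and enemies of maximum degree $d$. They showed that several stability properties can be tested with one-sided error and a number of queries independent of the number of players. We derive both of their main theorems from one identity for the gain of a deviating player. A given partition can be tested for perfection, individual rationality, Nash stability and (contractual) individual stability with $O(d/\epsilon)$ queries. For core stability against coalitions of at most $c$ players, $O(d^c/\epsilon)$ queries suffice. The existence of a perfect partition into coalitions of at most $c$ players can be tested with $O(cd/\epsilon)$ queries, where perfect means that everyone is with all of their friends and none of their enemies. If players instead compare only coalitions of size at most $c$, we show that this last result fails for $c=2$ and $d=3$.

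## 1 Introduction

Hedonic games model the formation of groups by players who judge an outcome by the group they end up in [BKS01, BJ02]. An outcome is stable if nobody can profit from a deviation. Different rules about who may deviate, and who has to agree, lead to different stability concepts.

In a large population, a player usually has an opinion on only a few others. The game can then be stored as a sparse graph whose edges join friends or enemies. Even reading this graph may be too expensive. Property testing asks for less: after inspecting a small part of the input, an algorithm has to tell stable instances from those that become stable only after many edges are changed.

Fichtenberger and Rey [FR], extending joint work with Krivošija [FKR19], proved that a constant number of queries is enough for this task. In this article, we give a shorter proof.

### 1.1 Our Contribution

We prove Theorems 1 and 2 of [FR] in the following form. Both concern FEN-hedonic games (friends, enemies, neutrals) with symmetric relations and maximum degree $d$. The parameter $\epsilon$ measures distance in edge modifications.

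**Theorem 1.** *The existence of a perfect coalition structure with coalitions of at most $c$ players can be tested with one-sided error and $O(cd/\epsilon)$ queries. Here, perfect means that no player prefers any other coalition, of whatever size, to their own.*

**Theorem 2.** *Given query access to a coalition structure $\Gamma$, one can test with one-sided error and $O(d/\epsilon)$ queries whether $\Gamma$ is perfect, individually rational, Nash-stable, individually stable, or contractually individually stable. Core stability against coalitions of at most $c$ players can be tested with one-sided error and $O(d^c/\epsilon)$ queries.*

The technical versions are Theorem 7 in Section 4.2 and Theorem 6 in Section 4.1, respectively. For the core, the bound in [FR] is $O(c^2d^{c^2+1}\mathrm e^c/\epsilon)$. The definition of perfection in [FR] admits two readings. Theorem 1 uses the one on which the proof in [FR] relies, and Section 4.3 shows that it is false under the other. Theorem 2 holds under both.

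The proof in [FR] introduces *feasible player properties*, defined by four conditions, and checks these conditions for the six concepts in turn. It then proves Theorem 1 separately, using a minimal set of edges to be deleted. We make two simplifications.

1. Every concept forbids a collection of lower bounds on the players' gains, and the repair of an unstable instance can only decrease gains. One identity therefore shows that the repair works for all six concepts.
2. The existence problem is the verification problem for a partition that can be read off the graph. Theorem 1 thus becomes a consequence of the analysis for Theorem 2.

### 1.2 Related Work

The closest work is [FR], and we know of no other proof of its two theorems. We take from it the sampling algorithm, the choice of edges to delete, the restriction to connected blocking coalitions, and the search along friend edges. Our contribution is the analysis, which uses none of the lemmas of [FR].

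Games with friends, enemies and neutral players were studied by Ota et al. [OBISY17], and graphical games of bounded degree by Peters [Pet16]. The bounded-degree testing model is due to Goldreich and Ron [GR02]. That an outcome stays stable when it rises in everybody's ranking is the idea behind Maskin monotonicity [Mas99]; see Takamiya [Tak10] for coalition formation.

The frustrated edges used below are the disagreements of correlation clustering [BBC04]. Without a size bound, having a perfect coalition structure is clusterability in the sense of Davis [Dav67]. Testing clusterability of $n$-vertex graphs takes $\tilde\Theta(\sqrt n)$ queries for constant degree and small constant $\epsilon$ [AA21, CAH23].

## 2 Preliminaries

Throughout, $c,d\ge1$ are integers and $0<\epsilon\le1$.

### 2.1 Hedonic Games

A *FEN-hedonic game* is given by an undirected graph $G=(N,F\cup E)$ on the players $N=\{1,\dots,n\}$, with disjoint sets $F$ of friend edges and $E$ of enemy edges. The set $N_i$ of neighbours of player $i$ has at most $d$ elements. For fixed $f,e>0$, let $w(i,j)$ be $f$ on friend edges, $-e$ on enemy edges, and $0$ otherwise. Player $i$ ranks the coalitions $D\ni i$ by the utility $u_i(D)=\sum_{j\in D}w(i,j)$.

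A *coalition structure* is a partition $\Gamma$ of $N$, and $\Gamma(i)$ is the part containing $i$. The *gain* of player $j$ from a coalition $D\ni j$ is
$$g_j(D)=u_j(D)-u_j(\Gamma(j)).$$
Thus $g_j(D)>0$ says that $j$ prefers $D$ to $\Gamma(j)$, and $g_j(D)\ge0$ says that $j$ weakly prefers it. A *target* for $i$ is a set $C\in\Gamma\cup\{\emptyset\}$ with $i\notin C$ and $|C|<c$.

Table 1 lists the usual definitions in this notation. The structure $\Gamma$ is *stable* with respect to a concept if no player is a *witness* against it.

| | concept | player $i$ is a witness if |
|---|---|---|
| 1 | perfection | $g_i(D)>0$ for some $D\ni i$ |
| 2 | individual rationality | $g_i(\{i\})>0$ |
| 3 | Nash stability | $g_i(C\cup\{i\})>0$ for some target $C$ |
| 4 | individual stability | for some target $C$, $g_i(C\cup\{i\})>0$ and $g_j(C\cup\{i\})\ge0$ for all $j\in C$ |
| 5 | contractual individual stability | row 4 holds, and $g_j(\Gamma(i)\setminus\{i\})\ge0$ for all $j\in\Gamma(i)\setminus\{i\}$ |
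| 6 | core stability | for some $D\ni i$ with $\lvert D\rvert\le c$, $g_j(D)>0$ for all $j\in D$ |

*Table 1: The stability concepts.*

Taking $c=n$ removes the size bound. If row 1 is restricted to $|D|\le c$, we speak of *capped perfection*. It coincides with perfection when $c>d$.

### 2.2 Graph Property Testing

A *neighbour query* $(i,t)$ returns the $t$-th neighbour of $i$ and the type of the edge, or reports that there is none. A graph is *$\epsilon$-far* from a property if more than $\epsilon dn$ insertions and deletions of edges are needed to obtain a graph with the property. A *one-sided error tester* always accepts graphs that have the property, and rejects $\epsilon$-far graphs with probability at least $2/3$.

## 3 The Testing Model for Stability Concepts

We use the model of [FR]. In an *existence problem*, the property is that $G$ has a stable coalition structure. In a *verification problem*, a structure $\Gamma$ is fixed, and the property is that $\Gamma$ is stable in $G$. Only the graph is modified when distance is measured. Any size bound on the coalitions of the given $\Gamma$ is a promise on the input, and our proofs do not need it.

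For verification, the tester has two further queries. A *find query* returns a key identifying the coalition of a given player. A *member query* returns the $t$-th member of the coalition with a given key, or reports that there is none.

## 4 Property Testing Results

### 4.1 Testing Verification Problems

Fix $\Gamma$ and a row of Table 1. We need two facts that can be read off the table.

**Observation 3.**

(a) *A witness $i$ has $g_i(D)>0$ for some $D\ni i$.*

(b) *A witness remains a witness when gains are increased, because each row imposes only lower bounds on gains, and its quantifiers range over sets that do not depend on $G$.*

Call an edge *frustrated* if it joins two friends in different coalitions of $\Gamma$, or two enemies in the same coalition. Writing $[\,\cdot\,]$ for an indicator, we have
$$g_j(D)=\sum_{k\in N_j}w(j,k)\,\bigl([k\in D]-[k\in\Gamma(j)]\bigr).\tag{1}$$
The term for $k$ vanishes unless $k$ lies in exactly one of $D$ and $\Gamma(j)$. In that case it is positive if $j$ gains a friend or loses an enemy, and negative otherwise. Hence **frustrated edges contribute nonnegative terms to (1), and all other edges contribute nonpositive terms.**

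In particular, $i$ is a witness against perfection if and only if $i$ has a frustrated edge. For the "if" direction, add the other endpoint to $\Gamma(i)$ or remove it.

**Lemma 4.** *Deleting all frustrated edges incident to witnesses makes $\Gamma$ stable.*

*Proof.* Let $G'$ be the resulting graph. The deletions remove only nonnegative terms from (1), so no gain is larger in $G'$ than in $G$. By Observation 3(b), every witness in $G'$ is a witness in $G$. But a witness in $G$ has no frustrated edge left in $G'$, so all of its gains in $G'$ are nonpositive. By Observation 3(a), it is not a witness in $G'$. ∎

It remains to recognise witnesses.

**Lemma 5.** *Whether a player $i$ is a witness can be decided with $3d+1$ queries in rows 1–5, and with $6d^c$ queries in row 6.*

*Proof.* The *view* of $i$ consists of the edges at $i$ and the keys of $i$ and its neighbours. It costs at most $2d+1$ queries. By (1), it determines $g_i(D)$ as a function of $D\cap N_i$. This settles rows 1 and 2.

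In rows 4 and 5, the gains of the other players are $g_j(C\cup\{i\})=w(i,j)$ and $g_j(\Gamma(i)\setminus\{i\})=-w(i,j)$, by symmetry. So the inequalities in rows 3–5 involve only edges at $i$, and a target without neighbours of $i$ behaves like the empty target. The remaining candidates are the at most $d$ coalitions of neighbours of $i$. For each of them, a member query at position $c$ decides whether it has fewer than $c$ members.

In row 6, replace $D$ by the connected component of $i$ in $G[D]$. This does not change the gain of any remaining member. We may therefore assume that $D$ lies within distance $c-1$ of $i$. There are at most $2d^{c-1}$ players within that distance, and their views determine all the gains needed. Reading them takes at most $2d^{c-1}(2d+1)\le6d^c$ queries. ∎

> **Algorithm 1.** Draw $s=\lceil2/\epsilon\rceil$ players independently and uniformly at random. Reject if one of them is a witness, and accept otherwise.

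**Theorem 6.** *For each concept in Table 1, Algorithm 1 is a one-sided error tester for the stability of $\Gamma$. It makes at most $(3d+1)s$ queries in rows 1–5, and at most $6d^cs$ queries in row 6.*

*Proof.* If $\Gamma$ is stable, there is no witness to be found. If $G$ is $\epsilon$-far, there are more than $\epsilon n$ witnesses, since Lemma 4 deletes at most $d$ edges per witness. The sample misses all of them with probability at most $(1-\epsilon)^s\le\exp(-2)<1/3$. The query bounds follow from Lemma 5. ∎

### 4.2 Testing Existence Problems

**Theorem 7.** *The property $\mathcal P$ of having a perfect coalition structure with coalitions of at most $c$ players has a one-sided error tester with at most $cd\lceil2/\epsilon\rceil$ queries.*

*Proof.* Call the connected components of $(N,F)$ *friend components*. Let $\Gamma_G$ consist of the friend components with at most $c$ players, and of singletons for all other players. We run Algorithm 1 for the perfection of $\Gamma_G$.

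Suppose that $G\in\mathcal P$. A perfect structure frustrates no edge, so each friend component lies within one of its coalitions. Every friend component therefore has at most $c$ players and contains no enemy edge. Then $\Gamma_G$ frustrates no edge either, and the algorithm accepts.

Suppose that $G$ is $\epsilon$-far from $\mathcal P$. Every graph in which the fixed partition $\Gamma_G$ is perfect belongs to $\mathcal P$, so $G$ is $\epsilon$-far from those graphs too. By Theorem 6, the algorithm rejects with probability at least $2/3$.

No oracle for $\Gamma_G$ is needed. From a sampled player $i$, search along friend edges until $c+1$ players have been found or the component is exhausted. This reads at most $c$ adjacency lists. In the first case, $i$ is a singleton in $\Gamma_G$ and has a friend, so $i$ is a witness. In the second case, $i$ is a witness exactly if the component contains an enemy of $i$. ∎

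This proves Theorems 1 and 2. Each decision is a finite search on the queried data, so in the unit-cost model the running times are also independent of $n$.

### 4.3 Extensions and Variants

Nothing in this section is needed for the proofs above.

**Weighted encodings.** We used only the symmetry of $w$ and the signs of its values. Theorems 6 and 7 therefore hold for arbitrary nonzero symmetric edge weights, provided that neighbour queries return the weights.

The weight-aware model of [FR] is covered as well. There, $G$ is $\epsilon$-far if every set of deletions that establishes the property has more than an $\epsilon$-fraction of the total absolute edge weight. Players are sampled in proportion to the absolute weight of their edges. Every edge deleted in Lemma 4 touches a witness, and every edge has two endpoints. So for an $\epsilon$-far graph a sample is a witness with probability more than $\epsilon/2$, and $\lceil4/\epsilon\rceil$ samples suffice. We do not revisit the results of [FR] on directed games.

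**Capped perfection.** The definition in [FR] refers to favourite coalitions of size at most $c$, which suggests capped perfection. The existence proof there, however, identifies the favourite coalitions with those containing all friends and no enemies, which is row 1.

For verification the difference is harmless. Observation 3 and Lemmas 4 and 5 hold for capped perfection with the same proofs, and hence so does Theorem 6. For existence the difference matters. We show this by the usual method of constructing a far graph that locally looks like a positive instance (see, e.g., [AK20]).

**Proposition 8.** *Let $c=2$, $d=3$ and $\epsilon=1/31$. No one-sided error tester with a constant number of queries exists for having a capped perfect coalition structure with coalitions of at most $c$ players.*

*Proof.* Suppose that a tester makes at most $q$ queries. Cubic graphs of arbitrarily large girth exist [ES63], so let $X$ be one with $m$ vertices and girth greater than $6q$. Subdivide each edge once and declare all edges to be friend edges. This gives a game $G$ with $n=5m/2$ players.

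After $k$ modifications, at least $3m/2-2k$ subdivision vertices are untouched. In a capped perfect structure, each of them must be paired with a different vertex of $X$. This forces $k\ge m/4=n/10>\epsilon dn$. So $G$ is $\epsilon$-far, and some run of the tester that has positive probability rejects it.

Let $U$ consist of the vertices of $X$ queried in this run, together with both ends of each edge of $X$ whose subdivision vertex was queried. Then $|U|\le2q$, so the at most $6q$ edges of $X$ that meet $U$ form a forest $T$. Root each tree of $T$ at a leaf. No root is in $U$, since the vertices of $U$ have degree three in $T$.

Obtain $G'$ from $G$ by keeping only the edges of the subdivided forest that are not incident to a root. The queried players have the same adjacency lists in $G'$ as in $G$, so the same run rejects $G'$. Now pair the subdivision vertex of each edge of $T$ with the end farther from the root, and leave everyone else alone. Every player who is not isolated in $G'$ is paired with a friend, so this structure is capped perfect. This contradicts one-sided error. ∎

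## 5 Open Questions

Lemma 4 applies to every stability concept that satisfies Observation 3. For such a concept, a tester follows as soon as witnesses can be recognised with few queries, and it would be useful to know for which further concepts this is possible. Our bound for the core is exponential in $c$, and we have not determined the optimal dependence. Finally, Proposition 8 concerns only one-sided error. It leaves open the query complexity of testing the existence of a capped perfect structure with two-sided error.

## References

[AA21] F. Adriaens and S. Apers. Testing properties of signed graphs. arXiv:2102.07587, 2021.

[AK20] I. Adler and N. Köhler. An explicit construction of graphs of bounded degree that are far from being Hamiltonian. arXiv:2008.05801, 2020.

[BBC04] N. Bansal, A. Blum and S. Chawla. Correlation clustering. *Machine Learning* 56, 2004.

[BJ02] A. Bogomolnaia and M. O. Jackson. The stability of hedonic coalition structures. *Games and Economic Behavior* 38, 2002.

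[BKS01] S. Banerjee, H. Konishi and T. Sönmez. Core in a simple coalition formation game. *Social Choice and Welfare* 18, 2001.

[CAH23] K.-C. Chen, S. Apers and M.-H. Hsieh. (Quantum) complexity of testing signed graph clusterability. arXiv:2311.10480, 2023.

[Dav67] J. A. Davis. Clustering and structural balance in graphs. *Human Relations* 20, 1967.

[ES63] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg, Math.-Natur. Reihe* 12, 1963.

[FKR19] H. Fichtenberger, A. Krivošija and A. Rey. Testing individual-based stability properties in graphical hedonic games. In *Proc. AAMAS*, 2019.

[FR] H. Fichtenberger and A. Rey. Testing stability properties in graphical hedonic games. arXiv:1812.09249, revised version.

[GR02] O. Goldreich and D. Ron. Property testing in bounded degree graphs. *Algorithmica* 32, 2002.

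[Mas99] E. Maskin. Nash equilibrium and welfare optimality. *Review of Economic Studies* 66, 1999.

[OBISY17] K. Ota, N. Barrot, A. Ismaili, Y. Sakurai and M. Yokoo. Core stability in hedonic games among friends and enemies: impact of neutrals. In *Proc. IJCAI*, 2017.

[Pet16] D. Peters. Graphical hedonic games of bounded treewidth. In *Proc. AAAI*, 2016.

[Tak10] K. Takamiya. Maskin monotonic coalition formation rules respecting group rights. Manuscript, Niigata University, 2010.
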